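# Narrow Trellis Networks for Deep Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Kolter and Koltun showed that an $M$-truncated recurrent network with $L$ layers of width $d$ equals a trellis network of width $Ld$ and depth $M+L-1$. We determine how much of this width is needed. For every ReLU recurrent network, the least width of an equivalent ReLU trellis network is $\Theta(d+\sqrt\kappa)$, where $\kappa$ is the transcendence degree of the coefficients of the function it computes. In particular, width $O(d)$ suffices for rational weights, whatever $L$ and $M$ are. On bounded sequences of a given length, we reach this width at polynomial depth. For arbitrary real weights in the same setting, we trade width for depth while nearly preserving their product. For $\tanh$ networks no improvement is possible: for almost all weights, width $Ld$ and depth $M+L-1$ are each necessary.

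## 1 Introduction

How many channels does a convolutional network need in order to reproduce a recurrent one? A recurrent network (RNN) with $L$ layers of width $d$ carries $Ld$ numbers from one time step to the next. Bai et al. (2019a, Theorem 1) give each of these numbers a channel of a trellis network (TrellisNet), a temporal convolutional network with tied weights and injected input.

There are two reasons to expect that many channels are needed. One kernel must hold the weights of all $L$ layers. More seriously, the network must follow the $Ld$-dimensional states of $M$ overlapping runs of the RNN at once.

We show that for ReLU networks the size of the state places no constraint on the width. The weights matter only through the number $\kappa$ of algebraically independent constants in the function computed. For $\tanh$ networks, every one of the $Ld$ channels is needed. All simulations below are exact and use the RNN's own activation.

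| RNN | Inputs | Width | Depth | Result |
|---|---|---|---|---|
| ReLU or $\tanh$ | all | $Ld$ | $M+L-1$ | Bai et al. (2019a) |
| ReLU, any weights | all | least width $\Theta(d+\sqrt\kappa)$ | unrestricted | Theorem 1 |
| ReLU, rational weights | all | least width $\Theta(d)$ | unrestricted | Theorem 1 |
| ReLU, $B$-bit weights | bounded, length $T$ | $O(d)$ | $O(dB(T+L(M+L)))$ | Theorem 2(a) |
| ReLU, any weights | bounded, length $T$ | $O_\epsilon(wd)$, $\sqrt L\le w\le L$ | $O_\epsilon(L^\epsilon(T+(M+L)L/w))$ | Theorem 2(b) |
| $\tanh$, almost all weights | any open set | at least $Ld$ | at least $M+L-1$ | Theorem 3 |

The narrow networks are deeper than the original construction. Section 5 states what remains open about this cost.

## 2 Background

The closest result is the theorem of Bai et al. (2019a). Later conversions of deep networks into tied ones also use width linear in the number of layers (Bai et al., 2019b, Theorem 3; Abadie et al., 2026, Theorem 5.3). Repeating a small ReLU block suffices to *approximate* continuous functions (Zhang et al., 2023; Liang & Chen, 2026). Hanin & Sellke (2017) evaluate max–min expressions in narrow networks, and Vardi et al. (2022) narrow any ReLU network exactly at exponential depth. Those networks are untied and wider than their input, which here is an entire window.

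Our proofs borrow several ideas. Storing a bit string as a point of a Cantor set comes from Siegelmann & Sontag (1995). Birk et al. (1993) used induced matchings to schedule a shared communication channel. We apply their idea to a shared kernel, using the graphs of Alon et al. (2012) and the routing methods of Beneš (1965) and Stone (1971). Lower bounds by transcendence degree are classical (Bürgisser et al., 1997), and Rolnick & Kording (2020) read ReLU weights off the boundaries of linear regions. The $\tanh$ bound rests on the identifiability theorem of Vlačić & Bölcskei (2021), which extends Sussmann (1992) and Fefferman (1994).

## 3 Trellis Networks and Masks

**Notation.** The inputs are $x_1,\dots,x_T\in\mathbb R^p$, with $x_t=0$ for $t\le0$. The activation $g$ acts entrywise and is either the ReLU $[a]_+=\max(a,0)$ or $\tanh$.

**Recurrent networks.** Started at time $s$, an RNN $\rho$ has states $h^{(i)}_{t,s}\in\mathbb R^d$ for $1\le i\le L$. They are zero for $t<s$, and for $t\ge s$,
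$$h^{(i)}_{t,s}=g\big(A_ih^{(i-1)}_{t,s}+U_ih^{(i)}_{t-1,s}\big),\qquad h^{(0)}_{t,s}=x_t. \tag{1}$$
The $M$-truncated RNN $\rho^M$ outputs $y_t=h^{(L)}_{t,t-M+1}=:F(x_{t-M+1},\dots,x_t)$.

**Trellis networks.** A TrellisNet of width $q$ and depth $D$ has states $z^{(j)}_t\in\mathbb R^q$, with $z_t^{(0)}=z_0^{(j)}=0$ and, for $t\ge1$,
$$z^{(j+1)}_t=g\left(W_1\begin{bmatrix}x_{t-1}\\ z^{(j)}_{t-1}\end{bmatrix}+W_2\begin{bmatrix}x_t\\ z^{(j)}_t\end{bmatrix}+b\right). \tag{2}$$
Its output consists of $d$ designated channels of $z^{(D)}_t$. It is *equivalent* to $\rho^M$ if this output is $y_t$ for all $t$, on all sequences of all lengths.

In the construction of Bai et al. (2019a), block $i$ of $z_t^{(n)}$ is $H^n_{t,i}=h^{(i)}_{t,t-n+i}$. By (1),
$$H^n_{t,i}=g\big(A_iH^{n-1}_{t,i-1}+U_iH^{n-1}_{t-1,i}\big),\qquad y_t=H^{M+L-1}_{t,L}, \tag{3}$$
where $H^n_{t,0}=x_t$ and $H^0_{t,i}=H^n_{0,i}=0$ for $i\ge1$.

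**Two reductions for ReLU.** We assume $p\le d$. If $p>d$, keep $d$ columns $A_1'$ of $A_1$ that span its range, and write $A_1=A_1'\Pi$. Composing the input weights with $\Pi$, or setting the other inputs to zero, converts TrellisNets for either RNN into TrellisNets of the same size for the other.

An RNN with biases, started at time $\max(1,t-M+1)$, takes the form (1) after we add a constant input and one unit per layer. Our constructions never use the argument $x_{t-1}$ in (2), so the constant can be absorbed in $b$. Our upper bounds therefore apply to the augmented network, with $d+1$ in place of $d$.

**Masks.** Our constructions turn channels on and off according to a fixed schedule.

**Definition 1.** A *masked network* with $n$ channels and depth $N$ computes
$$\bar z^{(j)}_t=\mathcal D_{t,j}\big[V_0x_t+V_1\bar z^{(j-1)}_{t-1}+V_2\bar z^{(j-1)}_t\big]_+,\qquad \bar z^{(0)}_t=\bar z^{(j)}_0=0.$$
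It has $K$ *switches*, each attached to a set of channels. The matrix $\mathcal D_{t,j}$ sets to zero, or *closes*, each channel attached to an active switch. The other channels are *open*. The activity of a *global* switch is an arbitrary function of $j$. The activity of a *local* switch is an arbitrary function of the local time $j-c(t-1)$, except that it is inactive at local times $\le0$. The integer $c\ge1$ is common to all local switches.

**Lemma 1.** *If all switches are global, some ReLU TrellisNet of width $n+O(p+K)$ and depth $N+3$ contains $\bar z^{(N)}_t$ in its last layer, for all inputs. If there are local switches, then for each $R$ some TrellisNet of this size does so for all inputs with $\|x_t\|_\infty\le R$.*

The proof is in Appendix A.

## 4 TrellisNet Width for ReLU and Tanh

Section 4.1 finds the least width for ReLU, Section 4.2 gives constructions of polynomial depth, and Section 4.3 treats $\tanh$.

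### 4.1 TrellisNet and ReLU RNNs

For ReLU, the map $F$ is continuous and piecewise linear.

**Definition 2.** A *piece* of $F$ is a linear map that agrees with $F$ on a nonempty open set. We write $\kappa=\kappa(F)$ for the transcendence degree over $\mathbb Q$ of the field generated by the coefficients of all pieces.

**Theorem 1.** *For every truncated ReLU RNN, the least width $q^*$ of an equivalent ReLU TrellisNet satisfies*
$$\max\big\{d,\ \sqrt{\kappa/2}-d\big\}\ \le\ q^*\ \le\ \sqrt\kappa+O\big(d+\log(\kappa+2)\big).$$
*Thus $q^*=\Theta(d+\sqrt\kappa)$, with absolute constants. In particular, $q^*=\Theta(d)$ if the weights are rational or algebraic.*

How large can $q^*$ be? The coefficients of the pieces are integer polynomials in the weights, so $\kappa\le2Ld^2$. Appendix B gives, for $d\ge3$ and $M\ge2$, an RNN with $q^*\ge\sqrt{2Ld(d-1)}-d$. The worst case is therefore $(1+o(1))\,d\sqrt{2L}$ as $d,L\to\infty$, and the coefficient $1$ of $\sqrt\kappa$ in the upper bound is best possible.

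*Proof of Theorem 1.* **Lower bound.** The output occupies $d$ channels, so $q\ge d$.

On sequences of length $M$, the last output of a TrellisNet agrees at each point with one of finitely many affine maps, one per activation pattern. Their coefficients are integer polynomials in the parameters. Finitely many proper affine subspaces cannot cover an open set, so each piece of $F$ is one of these maps. Hence
$$\kappa\le 2q(p+q)+q\le2(q+d)^2.$$

**Upper bound: the constants.** By the primitive element theorem, the coefficient field is generated by a transcendence basis and one more number. The finitely many coefficients have a common denominator in the ring generated by these $\kappa+1$ numbers. Adjoin its inverse. Every coefficient is now an integer polynomial in $\kappa+2$ numbers, which we may take to be nonnegative. Place these numbers in a nonnegative $m\times m$ matrix $\Theta$, where $m=\lceil\sqrt{\kappa+2}\,\rceil$.

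Call a product of entries of $\Theta$ with one factor $[\pm x_{t-a,l}]_+$, $0\le a<M$, a *monomial*. Each coordinate of each piece is a finite sum of monomials with signs $\pm1$, allowing repetition.

**The machine.** We use a masked network with the following channels. Pre-activations refer to the preceding layer, at position $t$ unless stated otherwise.

| Channel | Pre-activation |
|---|---|
| register $R_a$, $1\le a\le d+3$ | $R_a+\mathrm{add}_a-\mathrm{sub}_a$ |
| sources | $x_{t,l}$, $-x_{t,l}$ or $R_a$, one channel for each |
| table channel $\theta_a$, $1\le a\le m$ | $\mathrm{bus}+\sum_{a'}\Theta_{aa'}\theta_{a'}$ |
| delay | bus at position $t-1$ |
| $\mathrm{add}_a$, $\mathrm{sub}_a$ | bus |
| bus | sum of all source, table and delay channels |

There are $n=m+O(d)$ channels. Registers are always open, and at most one other channel is open in each layer. To arrange this, give the other channels distinct binary addresses. For each bit position and bit value, attach a global switch to the channels whose address has that value there. These $O(\log n)$ switches can select any one address, including an unused one.

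Opening a source and then the bus puts the source's value on the bus. From there, opening $\theta_{a'}$, $\theta_a$ and the bus in successive layers multiplies the value by $\Theta_{aa'}$. Opening the delay and then the bus replaces it by the value at position $t-1$, which is zero when $t=1$. All these values are nonnegative, so the ReLU leaves them unchanged. Finally, opening $\mathrm{add}_a$ or $\mathrm{sub}_a$ and waiting one layer updates $R_a$.

We can therefore execute, at all positions at once, any finite list of instructions
$$R_a\leftarrow[R_a\pm v]_+,\qquad v\text{ a monomial or a register}.$$
These instructions clear and copy registers. With one scratch register they also compute
$$\max(r,s)=r+[s-r]_+,\qquad \min(r,s)=r-[r-s]_+.$$

**The program.** A continuous piecewise linear function on Euclidean space with pieces $\ell_b$ equals $\max_a\min_{b\in S_a}\ell_b$ for some finite family of index sets $S_a$ (Ovchinnikov, 2002). Each coordinate of $F$ is nonnegative, so it also equals $\max_a\min_{b\in S_a}[\ell_b]_+$.

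To compute $[\ell_b]_+$, clear a register, add the monomials with positive sign, and then subtract the others. This is correct because $[[r-s]_+-s']_+=[r-s-s']_+$ for $s'\ge0$. A second register holds the running minimum, and a third is scratch. The remaining $d$ registers hold the running maxima and end with $y_t$.

Lemma 1 gives a TrellisNet of width $m+O(d+\log n)$, as claimed. ∎

### 4.2 Narrow TrellisNets of Polynomial Depth

The depth in Theorem 1 does not depend on $T$. It can nevertheless be enormous, because the program lists the pieces of $F$. For bounded sequences of a given length we can do much better. We say that the weights have *$B$ bits* if they are integer multiples of $2^{-B}$ of absolute value less than $2^B$.

**Theorem 2.** *Fix a truncated ReLU RNN, a length $T$ and a bound $R$. There are ReLU TrellisNets that output $y_1,\dots,y_T$ whenever all $\|x_t\|_\infty\le R$, with the following sizes.*

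*(a) If the weights have $B$ bits: width $O(d)$ and depth $O\big(dB\,(T+L(M+L))\big)$.*

*(b) For arbitrary real weights, any $\sqrt L\le w\le L$ and any $\epsilon>0$: width $O_\epsilon(wd)$ and depth $O_\epsilon\big(L^\epsilon\,(T+(M+L)L/w)\big)$.*

What does the narrowing in (b) cost? If $T\le(M+L)L/w$, the product of width and depth is within a factor $O_\epsilon(L^\epsilon)$ of the original $Ld(M+L-1)$. Meanwhile the kernel shrinks from order $L^2d^2$ entries to order $w^2d^2$.

Both parts use the fact that recursion (3) preserves the starting time $t-n+i$. It thus splits into $k$ independent recursions, one for each residue of the starting time modulo $k$. Each needs only every $k$-th RNN layer at any one position, and we run them in turn. Below, congruences are modulo $k$, and $i$ ranges over $1,\dots,L$.

**Definition 3.** A *$k$-phase unit* with round length $c$ consists of the weights of a masked network, a designated block of $d$ channels for each $i$, and a list of $c$ masks for each phase $\gamma\in\mathbb Z_k$. Distinct congruent indices have disjoint blocks. A position *stores* nonnegative vectors $(v_i)_{i\equiv\gamma}$ if they occupy their blocks and all other channels are zero.

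We require the following. Suppose position $t$ stores $(v_i)_{i\equiv\gamma-1}$ and position $t-1$ stores $(v_i')_{i\equiv\gamma}$. After the $c$ masks of phase $\gamma$, position $t$ stores
$$\big([A_iv_{i-1}+U_iv'_i]_+\big)_{i\equiv\gamma},\qquad v_0=x_t,$$
whatever position $t-1$ does in the meantime.

**Lemma 2.** *A $k$-phase unit with $n$ channels, round length $c$ and $k\le L$ yields a simulation as in Theorem 2, of width $O(n+d)$ and depth $O(c(T+k(M+L)))$.*

*Proof of Lemma 2.* Round $\nu$ consists of the layers $c(\nu-1)+\mu$ for $1\le\mu\le c$. In this round, let position $t$ execute phase $\nu-t$. Its local time is $c(\nu-t)+\mu$, so one local switch per channel implements this schedule for all $\nu>T$.

We make passes $r=0,\dots,k-1$. Pass $r$ consists of the $M+L-1$ rounds following round $\nu_r$, where
$$\nu_r\equiv r,\qquad T\le\nu_0<T+k,\qquad M+L\le\nu_{r+1}-\nu_r<M+L+k.$$
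Outside the passes, a global switch closes all channels of the unit.

After $j$ rounds of pass $r$, position $t$ stores $(H^j_{t,i})_{i\equiv j+r-t}$. For $j=0$ this holds because everything is zero. The inductive step is Definition 3 together with (3). Consequently, position $t$ holds $y_t=H^{M+L-1}_{t,L}$ at the end of the unique pass with $r\equiv t-M+1$.

Add an exit block that copies the block designated for $i=L$. A global switch closes it except in the first layer after a pass. A local switch closes it except in phase $L+1$. The exit block thus holds $y_t$ in exactly one layer and zero in all others. An output block accumulates its values. Now apply Lemma 1. ∎

*Proof of Theorem 2.* **(a)** Take $k=L$ and designate a single block $S$ for all $i$. Put
$$\bar v=(S_t,\ S_{t-1},\ [x_t]_+,\ [-x_t]_+)\in\mathbb R_{\ge0}^{m},\qquad m=2d+2p.$$
Each phase must compute $[2^{-B}(N^+\bar v-N^-\bar v)]_+$, where $N^\pm$ are nonnegative integer matrices that depend on the phase and have entries below $2^{2B}$. We use the following channels.

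- A load block copies $\bar v$. It is open only in the first layer of a round.
- A ring of $m$ channels receives its own cyclic shift plus the load block. Once it is loaded, its first channel runs through all entries of $\bar v$ in any $m$ consecutive layers.
- Each of the $2d$ rows of $N^+$ and $N^-$ has a tap, an accumulator and a doubler. The tap copies the first ring channel. The doubler copies the accumulator. The accumulator receives the sum of itself, the tap and the doubler.

Over $m$ layers, opening a tap at chosen times adds any subset of the entries of $\bar v$ to its accumulator. Opening a doubler once, with the tap closed in that layer and the adjacent ones, doubles the accumulator. Horner's rule on the binary digits therefore gives $N^+\bar v$ and $N^-\bar v$ in $O(mB)$ layers.

The pre-activation of $S$ is $2^{-B}$ times the difference of the two groups of accumulators. We open $S$ only in the last layer of the round, and close everything else there. This is an $L$-phase unit with $O(d)$ channels and $c=O(dB)$, so Lemma 2 gives (a).

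**(b)** We now need to apply many different matrices at once, using one kernel. A matching in a graph is *induced* if no other edge joins two of its vertices. We use this consequence of Alon et al. (2012, Theorem 2.6):

> For each $0<\delta<1$ and all large $N$, some graph on $N$ vertices has at least $N^2/4$ edges and is an edge-disjoint union of induced matchings of size $r=\lceil N^{1-\delta}\rceil$.

Their theorem gives a graph on $N'$ vertices, $N\le N'=O_\delta(N)$, that misses $o(N^2)$ edges and splits into $O_\delta(N^{1+\delta/2})$ induced matchings. Restrict it to $N$ vertices and cut the matchings into parts of size $r$. The leftover edges number $o(N^2)$ and are discarded.

Assume $\epsilon<1$, put $\delta=\epsilon/2$, and take a sufficiently large $N=2^\sigma\ge2w$ with $N=O_\epsilon(w)$. The graph has at least $L$ edges, and hence at least $k=\lceil L/r\rceil$ matchings. Each residue class modulo $k$ contains at most $r$ indices. We can therefore assign distinct edges $\{\alpha_i,\omega_i\}$ to the indices $i$, so that each class uses a single matching.

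The unit has a storage block $S_a$ for each vertex $a\in\{0,1\}^\sigma$, and $S_{\omega_i}$ is designated for $i$. It also has two banks of *sites* $X_a,Y_a\in\mathbb R^d$. A site is the sum of four blocks, at most one of which is open. These blocks copy, respectively:

1. the site itself;
2. the site in the same bank whose label differs in the last bit;
3. the site in the same bank with cyclically rotated label;
4. the block $S_a$, at position $t$ for $X$ and at position $t-1$ for $Y$.

Every permutation of $\{0,1\}^\sigma$ is a product of $2\sigma-1$ permutations, each of which alters only one fixed bit position (Beneš, 1965). Such a factor takes $\sigma+1$ layers: rotate that bit to the end, exchange the chosen pairs, and finish the rotation. Each bank can thus be permuted arbitrarily in $O(\sigma^2)$ layers.

In phase $\gamma$, load the needed vectors into the banks and leave the other sites at zero. For all $i\equiv\gamma$, route $v_i'$ to $Y_{\alpha_i}$ and, if $i\ge2$, route $v_{i-1}$ to $X_{\alpha_i}$. An input block holds $([x_t]_+,[-x_t]_+)$. It is open only in the last routing layer, and only if $\gamma\equiv1$. The pre-activation of $S_a$ is
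$$\sum_{i:\ \omega_i=a}\big(A_iX_{\alpha_i}+U_iY_{\alpha_i}\big), \tag{4}$$
where, for $i=1$, the difference of the halves of the input block replaces $X_{\alpha_1}$. Storage is closed until the last layer of the round. In that layer, only the blocks $S_{\omega_i}$ with $i\equiv\gamma$ are open.

Fix such an $i$, and suppose term $i'$ of (4) reads a nonzero site. Then $\omega_{i'}=\omega_i$, and $\alpha_{i'}$ is a vertex of the matching for $\gamma$. That matching is induced, so $i'=i$. The input block can contribute only if $1\equiv\gamma$ and $\omega_1=\omega_i$, which forces $i=1$. Hence (4) equals $A_iv_{i-1}+U_iv'_i$.

We have built a $k$-phase unit with $O(Nd)$ channels, $c=O(\log^2N)$ and $k=O(L^{\delta}L/w)$. Lemma 2 gives (b). ∎

### 4.3 TrellisNet and Tanh RNNs

The constructions above rely on a ReLU's ability to copy a value or erase it. For $\tanh$, no other method can take their place.

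**Theorem 3.** *Let $g=\tanh$, let $p,d,L,M\ge1$, and let $T\ge M$. For almost every choice of RNN weights, the following holds. If an affine function of the last layer $z_T^{(D)}$ of a $\tanh$ TrellisNet equals $y_T$ on a nonempty open set of inputs, then*
$$q\ge Ld\qquad\text{and}\qquad D\ge M+L-1.$$

The width bound holds at every depth, and the depth bound at every width. Construction (3) attains both.

We use the theorem of Vlačić & Bölcskei (2021) that $\tanh$ satisfies the general null-net condition. Since its affine symmetries are only sign changes (Sussmann, 1992), the theorem reads as follows.

> Consider a $\tanh$ network on a finite directed acyclic graph. Suppose every neuron has a nonzero incoming weight, and no two neurons have the same incoming weights and bias up to a common sign. Then the functions computed by the neurons, together with the constant $1$, are linearly independent.

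*Proof of Theorem 3.* By analyticity, the assumed equality holds for all inputs.

**A truncation operator.** Let $\mathcal V$ be the smallest vector space of functions of $x_{1:T}$ that contains $1$ and the input coordinates and is closed under $\tanh$. It has a basis consisting of $1$, the coordinates, and the functions $\tanh a$, where $a$ runs over the nonconstant elements of $\mathcal V$ up to sign.

To see independence, realize finitely many such functions in one network. Absorb constant neurons into biases, merge neurons that agree up to sign, and apply the cited theorem. The coordinates cannot enter a linear relation, because all the other functions are bounded.

Define linear maps $\pi_k:\mathcal V\to\mathcal V$ on this basis. Each sends $1$ to $0$ and fixes the coordinates, and
$$\pi_0(\tanh a)=0,\qquad \pi_k(\tanh a)=\tanh(\pi_{k-1}a)\quad(k\ge1). \tag{5}$$
Then (5) holds for every $a\in\mathcal V$: both sides are odd in $a$, and both vanish for constant $a$.

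Let $\hat z$ denote the states of the TrellisNet with its bias removed. Induction on $k$, using (1), (2) and (5), gives
$$\pi_kz^{(j)}_t=\pi_k\hat z^{(j)}_t=\hat z_t^{(\min(j,k))},\qquad \pi_kh^{(i)}_{t,s}=h^{(i)}_{t,\max(s,\,t-k+i)}. \tag{6}$$
For the second identity, note that $\pi_{k-1}$ gives the hidden states on the right of (1) the same starting time $\max(s,t-k+i)$. If that time exceeds $t$, then $i\ge2$ and both terms vanish.

**Depth.** Write $y_T=\Gamma z_T^{(D)}+\text{const}$. By (6), $\pi_ky_T=\pi_Dy_T$ for all $k\ge D$, while $\pi_ky_T=y_T$ for large $k$. Thus
$$y_T=h^{(L)}_{T,\max(T-M+1,\ T-D+L)}.$$
If $D<M+L-1$, this does not depend on $x_{T-M+1}$. But the Jacobian of $y_T$ in $x_{T-M+1}$ at the origin is polynomial in the weights, and it is positive when all weights are positive. It is therefore nonzero for almost all weights.

**Width.** For almost all weights, each $A_i$ has no zero entries and no two rows equal up to sign. Put $\phi_i=h^{(i)}_{T,T}$, so that $\phi_i=\tanh(A_i\phi_{i-1})$ and $\phi_0=x_T$. By induction on $i$, the entries of $\phi_i$ are, up to sign, distinct basis elements. By (6),
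$$\pi_k\phi_i=\phi_i\ \text{ if }k\ge i,\qquad \pi_k\phi_i=0\ \text{ if }k<i. \tag{7}$$
So all $Ld$ entries of $\phi_1,\dots,\phi_L$ are distinct up to sign.

Say that a function *occurs* if it is, up to sign, a neuron of $\hat z$. Every such neuron is zero or, up to sign, a basis element. Since $\phi_L=\pi_Ly_T=\Gamma\hat z_T^{(L)}$, all entries of $\phi_L$ occur.

Suppose an entry of $\phi_i$ occurs, with $i\ge2$. As $\tanh$ is injective, the corresponding entry of $A_i\phi_{i-1}$ is a linear combination of inputs and neurons of $\hat z$. By independence, all entries of $\phi_{i-1}$ occur. Hence all $Ld$ functions occur. They depend on $x_T$, so they occur at position $T$.

Suppose two of them occur in the same channel, at layers $j\le j'$. By (6), $\pi_j$ sends the second to the first, up to sign. By (7), it fixes the second or sends it to zero. The two functions are therefore the same, and $q\ge Ld$. ∎

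## 5 Discussion

The width needed to express a truncated RNN as a trellis network depends on the activation. For generic $\tanh$ networks it is the full state size $Ld$. For ReLU networks it is $\Theta(d+\sqrt\kappa)$, which is $\Theta(d)$ for any network stored in floating point.

The ReLU results have limits. Theorem 1 gives no useful depth bound. Theorem 2 needs bounded inputs, and its depth grows with $T$, because the local switches are started by a signal from the left end of the sequence. We do not know whether width $o(Ld)$ is possible at polynomial depth independent of $T$. Both theorems assume exact arithmetic and store their schedules in weights with many digits, so they make no claim about training or numerical stability. The least width for gated cells such as the LSTM also remains open.

## References

- V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
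- N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. Numbering as in arXiv:1111.0253.
- S. Bai, J. Z. Kolter, V. Koltun. Trellis networks for sequence modeling. *ICLR*, 2019a.
- S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. *NeurIPS*, 2019b.
- V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inf. Theory*, 1993.
- P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
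- E. Liang, M. Chen. How much can loops replace parameters? Sharp parameter-computation frontiers for looped neural networks. arXiv:2612.29078, 2026.
- S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 2002.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- H. Stone. Parallel processing with the perfect shuffle. *IEEE Trans. Comput.*, 1971.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.
- V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.
- S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.

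## A Expressing a Masked Network as a TrellisNet

We close a channel by subtracting a large signal from its pre-activation. For unbounded inputs, that signal must grow with every input the channel can see.

*Proof of Lemma 1.* **A clock.** Let $\beta_1,\dots,\beta_N$ be the vectors of activity bits of the global switches, and put $\beta_0=0$. The map $v\mapsto3v-6[v-\frac12]_+$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. Choosing preimages backwards, we obtain an entrywise orbit $v_0,\dots,v_N$ that lies in the first interval where $\beta_j$ is $0$ and in the second where it is $1$. Set
$$\xi_j=\big(1,\ v_j,\ [v_j-\tfrac12]_+,\ [v_j-\tfrac23]_+\big).$$
Then $\xi_{j+1}=[G\xi_j]_+$ for a fixed matrix $G$. Moreover, $\beta_j=6[v_j-\frac12]_+-6[v_j-\frac23]_+$ is a linear function of $\xi_j$.

**Scaling the clock.** Use three blocks $s^1,s^2,s^3$. The first computes $([x_t]_+,[-x_t]_+,1)$, and each of the others copies its predecessor. So $s^a$ holds this vector from layer $a$ on, and is zero earlier.

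Let $\lambda_t=1+\|x_t\|_1$ for $t\ge1$, and $\lambda_t=0$ otherwise. The sum $J_t^{(j)}$ of the entries of $s^1-s^2$ equals $\lambda_t$ in layer $1$ and zero in every other layer. Add blocks
$$C_t^{(j+1)}=\big[GC_t^{(j)}+J_t^{(j)}\xi_0\big]_+,\qquad E_t^{(j+1)}=\big[G\big(C_t^{(j)}+E_{t-1}^{(j)}\big)\big]_+.$$
By positive homogeneity and induction, for $0\le j\le N$,
$$C_t^{(j+2)}=\lambda_t\xi_j,\qquad E_t^{(j+2)}=\Lambda_{t,j}\,\xi_j,\qquad \Lambda_{t,j}=\sum_{a=0}^{j-1}\lambda_{t-a}.$$

**Global switches.** Give the $n$ data channels their original weights, but let them read $x_t$ from $s^3$. They stay zero through layer $3$, and masked layer $j$ becomes layer $j+3$.

By induction on $j\le N$, the pre-activations of masked layer $j$ are bounded in absolute value by $\Gamma\Lambda_{t,j}$, for a constant $\Gamma$ independent of $t$ and the input. For each switch attached to a channel, subtract the corresponding entry of $\Gamma\Lambda_{t,j}\beta_j$ from its pre-activation. This is a fixed linear function of $E_t^{(j+2)}$. It closes the channel when the switch is active and has no effect otherwise.

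**Local switches.** Build a second clock $\xi'_j$, with matrix $G'$, for the local schedules. Include an extra bit that is $1$ only at index $c$, and let $\eta$ be the linear function that reads it.

Let $e^a$ be the last entry of $s^a$. Add a channel $\psi$ with pre-activation $e^1_t-e^2_t-e^1_{t-1}$. It equals $1$ at position $1$ of layer $2$ and zero elsewhere. Add the block
$$O_t^{(j+1)}=\Big[G'O_t^{(j)}+\big(\psi_t^{(j)}+\eta(O_{t-1}^{(j)})\big)\xi'_1\Big]_+.$$
Each position starts this clock once, $c$ layers after its left neighbor. Hence $O_t^{(j+2)}=\xi'_{j-c(t-1)}$ when the index is positive, and it is zero otherwise. For $\|x_t\|_\infty\le R$, the data pre-activations are bounded by a constant. Subtracting that constant times the bits read from $O_t^{(j+2)}$ implements the local switches.

In total we have added $O(p+K)$ channels. ∎

## B The Worst Case for Real Weights

**Proposition 1.** *For $p=d\ge3$, $M\ge2$ and $L\ge1$, some ReLU RNN has $q^*\ge\sqrt{2Ld(d-1)}-d$.*

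*Proof.* Let $F_0(x)=F(x,\dots,x)$. On a constant sequence, the state $z_t^{(D)}$ at any position $t>D$ is obtained by iterating a single layer with weights $W_1+W_2$ and bias $b$. The counting argument of Theorem 1 then gives
$$\kappa(F_0)\le q(d+q)+q\le(q+d)^2.$$
It suffices to construct an RNN with $\kappa(F_0)\ge2Ld(d-1)$.

**The weights.** Index the $Ld$ units by $v=(i,l)$. Choose invertible $d\times d$ matrices $P_i$ with rows $P_v=(1,n_v)$, where the $n_v$ are distinct unit vectors in $\mathbb R^{d-1}$. At the point $(1,-n_v)$, the form $P_v$ vanishes and all other rows are positive.

Choose matrices $Q_i$ whose row $Q_v$ also vanishes at that point but is not a multiple of $P_v$. This is possible because $d\ge3$. There are then points $x_v^\pm$ with
$$P_vx_v^\pm=0,\qquad P_{v'}x_v^\pm>0\ \ (v'\ne v),\qquad \pm Q_vx_v^\pm>0. \tag{8}$$
Such points still exist after a small perturbation. We may therefore assume that all entries of the $P_i$ and $Q_i$ are algebraically independent.

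Take a small $\varepsilon>0$ transcendental over these entries. With $P_0=I$ and $Q_0=0$, set
$$A_i=P_iP_{i-1}^{-1},\qquad U_i=\varepsilon\,(Q_i-A_iQ_{i-1})P_i^{-1}.$$
The $2Ld^2$ weights and $\varepsilon$ generate the field $\mathbb Q(P,Q,\varepsilon)$. The weights are thus algebraically independent.

**The linearized network.** Replace each ReLU by the identity. Let $a_{\tau,v}(x)$ be the value of unit $v$ at step $\tau\le M$ on the constant input $x$. Induction gives
$$a_{1,v}=P_v,\qquad a_{\tau,v}=P_v+\varepsilon Q_v+O(\varepsilon^2)\quad(\tau\ge2). \tag{9}$$

We need two facts. Each asserts that an integer polynomial in the weights is nonzero, so it is enough to check it at one choice of weights.

- *For fixed $v=(i,l)$, no two forms $a_{\tau,v}$ are proportional.* Take all $A$'s equal to $I$, take $U_i=I+e_le_{l'}^\top$ with $l'\ne l$, and take the other $U$'s zero. Then $a_{\tau,v}(x)=\tau x_l+\binom\tau2x_{l'}$.
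- *The derivative $s_{\tau,v}\in\mathbb R^d$ of the linearized output with respect to unit $(\tau,v)$ is nonzero.* Take all $A$'s and $U_L$ equal to $I$, and the other $U$'s zero. Then $s_{\tau,v}=e_l$.

Call $(\tau,v)$ *visible* if at some point $a_{\tau,v}$ vanishes while all the other forms are positive. Near such a point, $F_0$ equals the linearized output plus $s_{\tau,v}[-a_{\tau,v}]_+$. So $s_{\tau,v}a_{\tau,v}$ is a difference of two pieces. The ratios of the coefficients of $a_{\tau,v}$ therefore lie in the coefficient field $\mathbb K$ of $F_0$.

**Visible forms.** For small $\varepsilon$, (8) and (9) show that $(1,v)$ is visible at $x_v^+$.

Now take a small fixed ball around $x_v^-$. For small $\varepsilon$, the forms of all other units are positive there, and $a_{\tau,v}<a_{1,v}$ for $\tau\ge2$. The function $\min_{\tau\ge2}a_{\tau,v}$ takes both signs on the ball, so its zero set separates the ball. That zero set cannot lie within the finitely many codimension-two subspaces on which two of the forms $a_{\tau,v}$ vanish. Hence $(\tau,v)$ is visible for some $\tau\ge2$.

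**Counting.** For each $v$ and $2\le l'\le d$, the field $\mathbb K$ contains $P_{v,l'}/P_{v,1}$ and the corresponding ratio for the second visible form. So $\mathbb K(\varepsilon)$ contains the first ratio and the difference of the two divided by $\varepsilon$. By (9), these are rational functions of $(P,Q,\varepsilon)$ whose values at $\varepsilon=0$ are
$$\frac{P_{v,l'}}{P_{v,1}},\qquad \frac{Q_{v,l'}P_{v,1}-P_{v,l'}Q_{v,1}}{P_{v,1}^2}.$$
These $2Ld(d-1)$ values are algebraically independent, because together with the $2Ld$ numbers $P_{v,1},Q_{v,1}$ they generate $\mathbb Q(P,Q)$.

A polynomial relation among our elements of $\mathbb K(\varepsilon)$ and $\varepsilon$ would be an identity of rational functions. Dividing the polynomial by the largest possible power of $\varepsilon$ and setting $\varepsilon=0$ would give a nonzero relation among the displayed values. So $\mathbb K(\varepsilon)$ has transcendence degree at least $2Ld(d-1)+1$, and $\kappa(F_0)\ge2Ld(d-1)$. ∎
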